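# The Limit of Mitigating Representation Harm with Local Proxies: Contrastive Learning on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning (CL) can merge a rare group with a common one. Maity et al. (2023) asked whether reweighting and surgery on the similarity graph can undo this without group annotations. We study the question on block models of bounded average degree, with free embeddings of growing dimension and bounded downstream heads. We identify the limit of the learned representation for all group proportions, connectivities and temperatures. We then show that no head on it beats belief propagation with a vanishing fraction of labels, if the training weights are computed locally from the unlabeled graph or by CVaR-type robust optimization. For one rare cohesive group, as the degree grows, we compute the best accuracy these methods can achieve. Above an explicit prevalence, proxy-based reweighting and surgery remove the harm. Below it, balanced accuracy is less than 69.2%, although CL on balanced data approaches 100%.

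## 1 Introduction

Self-supervised models are trained on uncurated data, in which some groups are rare. Maity et al. (2023) found that CL moves the representation of a rare group toward that of a similar common group. Their mediation analysis showed that part of the resulting allocation harm survives when the downstream classifier is trained on balanced data. This part is the natural indirect effect (NIE).

They suggested two remedies: reweighting the loss, and surgery on the connections between groups. Both need annotations. They left open whether a proxy can replace the annotations, and whether annotation-free methods such as distributionally robust optimization (DRO) transfer to CL. A poor proxy does not by itself imply failure, because a global minimizer depends on the whole graph and might find structure that the proxy missed.

As a preview, suppose that two of $n$ samples are similar with probability $D/n$, or $(1+c)D/n$ if both belong to a minority of prevalence $\pi$. For large $D$, the part of the NIE that local mitigation cannot remove jumps from zero to more than 30 percentage points as $\pi$ falls through $1/(c\sqrt{eD})$. We reach this conclusion as follows.

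1. Section 2 defines the mitigation schemes and the downstream metric.
2. Section 3 shows that CL representations converge to the solution of a convex problem on a random tree. For local schemes, this solution is determined by the unlabeled tree and an arbitrarily small fraction of labels.
3. Section 4 derives a ceiling on downstream accuracy in every sparse block model, and shows that reweighting and surgery attain it in the example above.

### 1.1 Related works

**Collapse under imbalance** was analyzed by Fang et al. (2021) for supervised learning, and by Nguyen et al. (2026) and Vock et al. (2026) for contrastive losses. Liao et al. (2026) study training dynamics and pruning. Maity et al. treat dense block models by averaging over blocks and applying Jensen's inequality. We use the same step with neighborhood types in place of blocks. At bounded degree, however, the noise in the edges does not average out.

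For **node embeddings**, the guarantees of Davison et al. (2024) require growing degree. The closest work at bounded degree concerns **semidefinite relaxations** (Guédon and Vershynin, 2016; Montanari and Sen, 2016). Fan and Montanari (2017) proposed that such relaxations are no stronger than local algorithms with a little side information, and proved approximation bounds for minimum bisection. Theorems 1 and 2 give an exact statement of this kind for minimizers of the nonlinear CL loss. Our random-walk construction is related to their use of harmonic measure.

The **threshold $1/e$** and the associated recursion for local detection of one community are due to Montanari (2015); see also Hajek et al. (2018). Our contribution is that they govern global CL minimizers, across a whole class of mitigation schemes.

The proofs use **entropy inequalities** for random graphs (Bordenave and Caputo, 2015; Backhausz et al., 2022). Deriving spectral information from Gaussian entropy follows ideas of Backhausz and Szegedy (2019) and Austin (2024). We also use the pinning argument of Montanari (2008).

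## 2 Mitigation schemes on a sparse block model

**Stochastic block model:** The samples have independent labels $Y_i\in[K]$ with probabilities $\pi_k>0$. Given the labels, each pair is joined independently with probability $\alpha_{Y_iY_j}/n$. Call the graph $G_n$. Every sample also has an independent uniform mark $s_i\in[0,1]$. The parameters stay fixed as $n\to\infty$.

**Loss:** Let $\beta=1/\tau$ be the inverse temperature. For unit vectors $v_i\in\mathbb R^{d_n}$, define

$$
L_n(V)=\frac1n\sum_i a_i\ell_i(V),\qquad
\ell_i(V)=-\beta\sum_{j\sim i}q_{ij}\,v_i\cdot v_j+\log\Big\{\frac1n\sum_l b_l e^{\beta v_i\cdot v_l}\Big\}.\tag{1}
$$

Throughout, $d_n\to\infty$ at an arbitrary rate. A *scheme* consists of:

- weights $a_i,b_i\in[1/C_0,C_0]$ on anchors and negatives, for some constant $C_0$;
- edge weights $q_{ij}\ge0$ with $\sum_jq_{ij}\le1$, which perform the surgery.

The *plain scheme* $a=b=1$, $q_{ij}=1/\deg(i)$ gives the loss of Maity et al., with isolated samples keeping only the logarithmic term. A *near-minimizer* is a sequence with $L_n(V_n)=\min L_n+o_P(1)$.

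**The limiting tree:** The graph converges locally to a tree $T$ with root $o$. The root label has law $(\pi_k)$, a vertex of label $k$ has Poisson$(\alpha_{kl}\pi_l)$ children of label $l$, and all vertices carry uniform marks. We write $\mathbb E_k$ for expectation given $Y_o=k$.

A *tree function* is a measurable function of this labeled, marked tree, rooted at a vertex or a directed edge. Its values are written $f_i$ or $f_{ij}$.

Fix nested finite partitions $\mathcal P_R$ of rooted labeled, marked graphs that generate the Borel sets. The *cells* of $\mathcal P_R$ depend only on the radius-$R$ ball, its labels and the first $R$ binary digits of its marks. A function is *simple* if it is constant on the cells of some $\mathcal P_R$. Simple functions are dense in $L^2$ and can be evaluated on $G_n$.

**Assumption 1.** The graph $G_n$ with its labels, marks and weights converges locally in probability to $T$, with weights $a,b,q$ given by tree functions.

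**Local schemes:** Call $i$ an $\epsilon$-*seed* if $s_i\le\epsilon$. Let $\mathcal F_\epsilon$ be generated by the unlabeled rooted tree, its marks and the labels of its seeds. A scheme is *local* if it satisfies Assumption 1 and its limiting weights are $\mathcal F_\epsilon$-measurable for every $\epsilon>0$, up to null sets. Any fixed rule that reads a bounded neighborhood of the unlabeled graph gives a local scheme.

**Metric:** A $B$-*head* predicts group $k$ rather than $l$ with probability $g(Wv)$. Here $W$ has at most $B$ rows, each of norm at most $B$, and $g$ is 1-Lipschitz with values in $[0,1]$. Let $\mathrm{Acc}^B_{kl}(V)$ be the supremum, over such heads, of the mean of the accuracies on groups $k$ and $l$.

The head may use every label and weighs the two groups equally. A loss of accuracy relative to balanced CL training is therefore an indirect effect.

## 3 The limit of CL representations

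The limiting representation has a shared part and a private part. The shared part is a tree function $U$ with values in the unit ball of $\ell^2$. The private part has squared norm $m_i=1-|U_i|^2$. It can align with nearby samples while being orthogonal to almost all others.

A *flow* is a tree function $p_{ij}\ge0$ with $\sum_{j\sim i}p_{ij}\le1$. Put $\kappa(x,y)=\sqrt{x(1-y)}+\sqrt{y(1-x)}$ and define

$$
\ell(U,p)=-\beta\sum_{j\sim o}q_{oj}\Big\{U_o\cdot U_j+\sqrt{m_om_j}\,\kappa(p_{oj},p_{jo})\Big\}+\log\mathbb E'\big[b'_oe^{\beta U_o\cdot U'_o}\big],
$$

$$
\mathcal L(U)=\inf_p\ \mathbb E[a_o\ell(U,p)].\tag{2}
$$

Primes refer to an independent copy of $T$.

**Theorem 1.** *Under Assumption 1:*

1. *$\mathcal L$ has a minimizer $U^\star$, unique up to a linear isometry.*
2. *$\min L_n\to\mathcal L(U^\star)$ in probability.*
3. *For every near-minimizer and every simple $u$ with values in the unit ball,*
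$$
\frac1{n^2}\sum_{i,l}(v_i\cdot v_l-u_i\cdot u_l)^2\ \xrightarrow{P}\ \mathbb E\,(U^\star_o\cdot U^{\star\prime}_o-u_o\cdot u'_o)^2 .
$$

The right side can be made arbitrarily small. In particular, the mean cosine distance between groups $k$ and $l$, from which Maity et al. build their representation harm metric, converges to $1-\mathbb E_kU^\star_o\cdot\mathbb E_lU^\star_o$.

Problem (2) lets $U$ depend on all the labels. The next theorem shows that the optimum needs almost none of them.

**Theorem 2.** *There is a set $\mathcal E\subset(0,1)$ of full measure, depending only on the block model, with the following property. If $\epsilon\in\mathcal E$ and the weights in Assumption 1 are $\mathcal F_\epsilon$-measurable, then so is $U^\star_o$. In particular, for a local scheme, $U^\star_o$ is $\mathcal F_\epsilon$-measurable for every $\epsilon>0$.*

**Retraining:** Suppose that a local scheme is trained and a density score $n^{-1}\sum_l\psi(v_i\cdot v_l)$ is computed, with $\psi$ continuous. By Theorem 1, its local limit is $\mathbb E'\psi(U_o^\star\cdot U_o^{\star\prime})$. By Theorem 2, weights that depend continuously on these scores form another local scheme. Our results therefore cover any fixed number of rounds of density-based reweighting, in the spirit of Liu et al. (2021).

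## 4 Local mitigation leaves an unavoidable allocation harm

### 4.1 A ceiling in every block model

Define

$$
\mathrm{BP}_{kl}=\lim_{\epsilon\downarrow0}\ \sup_f\ \tfrac12\{\mathbb E_kf+\mathbb E_l(1-f)\},
$$

where $f$ ranges over $\mathcal F_\epsilon$-measurable variables in $[0,1]$. This is the balanced accuracy of belief propagation with a vanishing fraction of revealed labels.

We also consider a CVaR-type version of the approach of Hashimoto et al. (2018):

$$
L_n^{\rm DRO}(V)=\max\Big\{\frac1n\sum_ia_i\ell_i(V):\ a\in[1/C_0,C_0]^n,\ \frac1n\sum_ia_i=1\Big\}.
$$

Here $b,q$ come from a local scheme, but the adversary's weights need not be local.

**Corollary 3.** *Fix any temperature and any $B$. Every near-minimizer of a local scheme, or of $L^{\rm DRO}_n$, satisfies*
$$\mathrm{Acc}^B_{kl}(V_n)\le\mathrm{BP}_{kl}+o_P(1).$$

### 4.2 The smallest indirect effect for a rare group

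**Setup:** Let $K=2$, $\alpha_{12}=\alpha_{22}=D$ and $\alpha_{11}=(1+c)D$ with $c>0$. The balanced population has $\pi_1=1/2$. The imbalanced population has $\pi_1=\pi$, where $\lambda=c^2\pi^2D$ is fixed. Let $\Phi$ be the standard normal distribution function, and set

$$
A(\lambda)=\begin{cases}\Phi(\sqrt\mu/2),&\lambda<1/e,\ \text{with }\mu\text{ the smallest root of }\mu=\lambda e^\mu,\\ 1,&\lambda>1/e.\end{cases}
$$

A proxy divides the samples into two classes $\mathcal C_1,\mathcal C_2$. The *proxy scheme* sets $a_i=b_i=n/(2|\mathcal C_t|)$ on $\mathcal C_t$, deletes the edges between the classes, and takes $q_{ij}$ uniform on the remaining neighbors.

**Theorem 4.** *Fix $c,\lambda,\tau,\eta>0$ with $\lambda\ne1/e$. There are $B_0,D_0$ such that, for every $D\ge D_0$, each statement below holds for near-minimizers with probability tending to one.*

1. *In the balanced population, the plain scheme has $\mathrm{Acc}^{B_0}_{12}\ge1-\eta$.*
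2. *In the imbalanced population, any local scheme or DRO loss has $\mathrm{Acc}^B_{12}\le A(\lambda)+\eta$, for any fixed $B$ and temperature.*
3. *In the imbalanced population, some proxy scheme has $\mathrm{Acc}^{B_0}_{12}\ge A(\lambda)-\eta$. Its proxy uses the model parameters and a bounded neighborhood of the unlabeled graph.*

**Results:** As $D\to\infty$, the smallest magnitude of the NIE, averaged over the two groups, is $1-A(\lambda)$. It is zero above the threshold. Below the threshold $\mu<1$, so it exceeds $\Phi(-1/2)>0.308$, and it tends to $1/2$ as $\lambda\to0$.

The information is nevertheless present in the graph. In this regime, exhaustive search finds the minority for every $\lambda>0$ (Montanari, 2015).

**Practical implications:** In this model, the proxy-based combination suggested by Maity et al. is asymptotically optimal among local schemes. Below the threshold, neither a change of temperature, density-based retraining nor the DRO loss improves on it.

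## 5 Summary and discussion

We determined the limit of CL representations on sparse block models and bounded what local mitigation can achieve. The bound is sharp for one rare cohesive group at large degree.

The results concern free embeddings of growing dimension and bounded heads, with $n\to\infty$ taken first. They do not cover nonlocal proxies such as exhaustive search, or general rules that reweight by per-sample losses from an earlier run. We also do not claim that the ceiling is attained in every block model.

## References

- Aldous, Lyons (2007). Processes on unimodular random networks.
- Austin (2024). Entropy and determinants for unitary representations.
- Backhausz, Bordenave, Szegedy (2022). Typicality and entropy of processes on infinite trees. arXiv:2102.02653.
- Backhausz, Szegedy (2019). On the almost eigenvectors of random regular graphs.
- Bordenave, Caputo (2015). Large deviations of empirical neighborhood distribution in sparse random graphs.
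- Davison, Morgan, Ward (2024). Community detection guarantees using embeddings learned by node2vec.
- K. Fan (1953). Minimax theorems.
- Z. Fan, Montanari (2017). How well do local algorithms solve semidefinite programs? arXiv:1610.05350.
- Fang, He, Long, Su (2021). Exploring deep neural networks via layer-peeled model. arXiv:2101.12699.
- Guédon, Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality.
- Hajek, Wu, Xu (2018). Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time.
- Hashimoto, Srivastava, Namkoong, Liang (2018). Fairness without demographics in repeated loss minimization.
- Liao, Zhou, Zhang, Wang, Zhang (2026). Theoretical analysis of contrastive learning under imbalanced data. arXiv:2602.10357.
- Liu, HaoChen, Gaidon, Ma (2021). Self-supervised learning is more robust to dataset imbalance.
- Maity, Agarwal, Yurochkin, Sun (2023). An investigation of representation and allocation harms in contrastive learning. arXiv:2310.01583.
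- Montanari (2008). Estimating random variables from random sparse observations.
- Montanari (2015). Finding one community in a sparse graph. arXiv:1502.05680.
- Montanari, Sen (2016). Semidefinite programs on sparse random graphs and their application to community detection. arXiv:1504.05910.
- Nguyen, Aeron, Brown, Ishwar (2026). Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
- Vock, Duchesnay, Dufumier (2026). A unified geometric framework for weighted contrastive learning. arXiv:2605.13943.

## A A proof of Theorem 1

Local limits satisfy the mass transport principle $\mathbb E\sum_zF(o,z)=\mathbb E\sum_zF(z,o)$ (Aldous and Lyons, 2007). The marks distinguish all vertices of $T$. Testing this identity against observed functions shows that conditioning on $T$, or on $\mathcal F_\epsilon$, commutes with moving the root.

Write $\langle X,X'\rangle=\mathbb E[X_o\cdot X'_o]$. A bounded array on $G_n$ *follows* a tree function if that function is its local limit. Every bounded tree function is followed by some array: use simple approximations whose level grows slowly with $n$.

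### A.1 Splitting the loss

Let $P_{ij}=(a_iq_{ij}+a_jq_{ji})/2$ on edges. For a symmetric kernel $S$ on a probability space, let $\mathsf N(S)=\mathbb E[a\log\mathbb E'(b'e^{\beta S})]$. On $[n]$ we use the uniform measure. Then

$$
L_n(V)=-\tfrac\beta n\operatorname{tr}V^\top PV+\mathsf N(VV^\top),\qquad
\mathcal L(U)=-\beta\langle U,PU\rangle-\beta\mathsf A(m)+\mathsf N(U\cdot U'),
$$

where

$$
\mathsf A(m)=\sup_p\mathbb E\sum_{j\sim o}P_{oj}\sqrt{m_om_j}\,\kappa(p_{oj},p_{jo}).
$$

With $f_{ij}=m_ip_{ij}$, the edge term equals

$$
\sqrt{f_{ij}(m_j-f_{ji})}+\sqrt{f_{ji}(m_i-f_{ij})},\tag{3}
$$

which is concave in $(m,f)$. Hence $\mathsf A$ is concave, homogeneous and superadditive.

For $|S|\le1$, the second derivative of $\mathsf N$ in a symmetric direction $Z$ is at least $\beta^2e^{-2\beta}C_0^{-3}\,\mathbb E\operatorname{Var}'(Z)$. By the Efron–Stein inequality, $\operatorname{Var}(Z)\le2\,\mathbb E\operatorname{Var}'(Z)$. So $\mathsf N$ is strongly convex modulo constants.

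Suppose that $a,b$ are $\mathcal G$-measurable and $\bar S=\mathbb E[S\mid\mathcal G\otimes\mathcal G]$. The gradient of $\mathsf N$ at $\bar S$ is $\mathcal G\otimes\mathcal G$-measurable, hence orthogonal to $S-\bar S$. Therefore

$$
\mathsf N(S)\ge\mathsf N(\bar S)+c_0\|S-\bar S\|_{L^2}^2,\qquad c_0=c_0(\beta,C_0)>0.\tag{4}
$$

To *truncate* $P$ is to set it to zero on edges with an endpoint of degree above $\Delta$. This makes $P$ a bounded operator. The resulting change in either loss vanishes, uniformly in $V$ and $U$, as $n\to\infty$ and then $\Delta\to\infty$.

For truncated $P$, a bounded tree function $\gamma$ is *admissible* if $M=\operatorname{diag}(\gamma)-P\succeq0$ on $\ell^2(T)$ almost surely.

### A.2 An upper bound

Fix $(U,p)$. By bounded convergence, at an arbitrarily small $L^1$ cost in $\ell(U,p)$, we may assume that $U$ is simple, that $p$ depends on a bounded neighborhood with discretized marks, and that $\sum_jp_{ij}\le1-\delta$ for some $\delta>0$. Both can then be evaluated on $G_n$.

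Start a walk at $i$, moving to $j$ with probability $p_{ij}$. After a step from $i$ to $j$, it moves to $k\ne i$ with probability $p_{jk}/(1-p_{ji})$. Otherwise it stops, which has probability at least $\delta$ at each step.

Let $\nu_i$ be the law of its endpoint, and let $\nu_{j\setminus i}$ be that law after a step from $i$ to $j$. For an edge $ij$,

$$
\nu_i=p_{ij}\nu_{j\setminus i}+(1-p_{ij})\nu_{i\setminus j},\qquad
\nu_j=(1-p_{ji})\nu_{j\setminus i}+p_{ji}\nu_{i\setminus j}.
$$

Applying Cauchy–Schwarz at each endpoint and summing gives

$$
\sqrt{\nu_i}\cdot\sqrt{\nu_j}\ge\kappa(p_{ij},p_{ji}).\tag{5}
$$

For vertices at distance more than $2r$, this inner product is at most $2(1-\delta)^{r/2}$.

Take the unit vectors $v_i=(U_i,\sqrt{m_i\nu_i})$. Map them into $\mathbb R^{d_n}$ by a Gaussian matrix and normalize. This changes each inner product by $O(d_n^{-1/2})$ in expectation. Thus, for every $\eta>0$, we obtain $V_n$ and a simple $f$ such that, with probability tending to one,

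$$
\mathbb E|f_o-\ell(U,p)|\le\eta,\qquad \frac1n\sum_i(\ell_i(V_n)-f_i)_+\le\eta.\tag{6}
$$

In particular, $\min L_n\le\inf\mathcal L+o_P(1)$.

### A.3 A lower bound

Fix a realization of the graphs that is regular in the sense of Lemma 6, and any embeddings $V=V_n$. Let $V^R$ replace each row by its average over its cell in $\mathcal P_R$.

Pass to a subsequence along which all inner products between cell averages converge, and realize the limits by vectors in $\ell^2$. They define a martingale of simple functions $U^R$ bounded by one. Let $U$ be its limit. Choose $R_n\to\infty$ so slowly that $\bar V=V^{R_n}$ satisfies

$$
n^{-1}\|\bar V-V^R\|_F^2\to\mathbb E|U_o-U^R_o|^2\quad\text{for every }R.\tag{7}
$$

Truncate $P$ and take an admissible $\gamma$. Form $M_n=\operatorname{diag}(\gamma^{(n)})-P$, where $\gamma^{(n)}$ follows $\gamma$. With $X=V-\bar V$, we have three estimates.

- By (7) and local convergence, $n^{-1}\operatorname{tr}\bar V^\top M_n\bar V\to\langle U,MU\rangle$.
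- The cross term $n^{-1}\operatorname{tr}X^\top M_n\bar V$ tends to zero. By (7), it suffices to treat $V^R$ in place of $\bar V$. For each cell $E$, the array $M_n\mathbf 1_E$ follows a tree function. It is therefore approximable in mean square by simple functions, and $X$ is eventually orthogonal to each of those.
- By Lemma 7, $\liminf n^{-1}\operatorname{tr}X^\top M_nX\ge0$.

The rows of $V$ have unit norm, so these estimates give

$$
\limsup n^{-1}\operatorname{tr}V^\top PV\le\langle U,PU\rangle+\mathbb E[\gamma_om_o].
$$

Minimize over $\gamma$ using Lemma 5, and remove the truncation.

Replacing $a,b$ by their $\mathcal P_{R_n}$-averages changes $\mathsf N$ by $o(1)$. Hence (4) and (7) yield

$$
\liminf\Big\{L_n(V)-c_0n^{-2}\|VV^\top-\bar V\bar V^\top\|_F^2\Big\}\ge\mathcal L(U).\tag{8}
$$

### A.4 Uniqueness and conclusion

Let $V_n$ be a near-minimizer. Every subsequence has a further subsequence along which, almost surely, the graphs are regular and $\limsup L_n(V_n)\le\inf\mathcal L$. By (8), any $U$ extracted as above minimizes $\mathcal L$, and $n^{-2}\|VV^\top-\bar V\bar V^\top\|_F^2\to0$. This proves existence and part 2. Together with (7), it also proves part 3 once uniqueness is known.

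Let $U,\tilde U$ be minimizers, and compare them with $(U,\tilde U)/\sqrt2$. The convexity properties in A.1 show that $U_o\cdot U_o'-\tilde U_o\cdot\tilde U_o'$ is almost surely a constant $\theta$, which we may take nonnegative.

The map $\mathbb E[f(\tilde U_o,\sqrt\theta)]\mapsto\mathbb E[fU_o]$ is then a linear isometry taking $(\tilde U,\sqrt\theta)$ to $U$. By superadditivity of $\mathsf A$,

$$
0=\mathcal L(U)-\mathcal L(\tilde U)\ge\beta\theta\Big\{\mathbb E\Big[a_o\Big(1-\sum_jq_{oj}\Big)\Big]+\mathsf A(1)\Big\}.
$$

The first term in braces is positive if $q=0$, and the second is positive otherwise. Thus $\theta=0$. ∎

### A.5 Additional lemmas

**Lemma 5.** *For truncated $P$ and $0\le m\le1$,*
$$\mathsf A(m)=\inf\{\mathbb E[\gamma_om_o]:\gamma\text{ admissible}\}.$$

*Proof.* Given a flow, multiply it by $1-\delta$ and run the walk of A.2 on $T$. Put $y_z(i)=\sqrt{m_i\nu_i(z)}$. For admissible $\gamma$, inequality (5) and mass transport bound the value of this flow by

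$$
\mathbb E\,y_o^\top Py_o\le\mathbb E\,y_o^\top\operatorname{diag}(\gamma)y_o=\mathbb E[\gamma_om_o].
$$

Letting $\delta\to0$ gives one inequality.

For the other, first suppose that $\eta\le m\le2$. For any nonnegative $m'\in L^1$, the arithmetic–geometric mean inequality gives

$$
\sqrt{m'_im'_j}\le\sqrt{m_im_j}+\eta^{-1}(|m_i'-m_i|+|m'_j-m_j|).
$$

So $\mathsf A(m')\le\mathsf A(m)+O(\|m'-m\|_1)$. By Hahn–Banach separation, the concave functional $\mathsf A$ has a supergradient $\gamma\in L^\infty$ at $m$. Homogeneity gives $\mathsf A(m)=\mathbb E[\gamma m]$ and $\mathsf A(m')\le\mathbb E[\gamma m']$ for all $m'$.

We show that $\gamma$ is admissible. Restrict $M$ to the radius-$r$ ball around $z$. If its least eigenvalue is negative, let $y_z$ be a measurably chosen unit eigenvector for it. Otherwise let $y_z=0$.

Set $m'_i=\sum_zy_z(i)^2$. Let $p_{ij}$ be the fraction of this sum coming from vertices $z$ on the $j$ side of edge $ij$, with $0/0=0$. Cauchy–Schwarz on the two sides of the edge gives

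$$
\sum_zy_z(i)y_z(j)\le\sqrt{m'_im'_j}\,\kappa(p_{ij},p_{ji}).
$$

By mass transport,

$$
\mathbb E\,y_o^\top Py_o\le\mathsf A(m')\le\mathbb E[\gamma m']=\mathbb E\,y_o^\top\operatorname{diag}(\gamma)y_o.
$$

This forces $y_o=0$ almost surely. Since $r$ was arbitrary, $\gamma$ is admissible.

For general $m$, apply this to $m+\eta$, use $\gamma\ge0$, and let $\eta\to0$. ∎

Write $h_T$ and $I_T$ for differential entropy and mutual information under the conditional law given $T$.

**Lemma 6.** *Every subsequence has a further subsequence along which the graphs are almost surely* regular, *in the following sense. The convergence in Assumption 1 holds. Moreover, suppose that random vectors $\phi^{(n)}\in\mathbb R^n$, whose laws may depend on these graphs, satisfy $(G_n,\phi^{(n)})\to(T,\phi)$ locally in probability and $n^{-1}\mathbb E|\phi^{(n)}|^2\to\mathbb E\phi_o^2<\infty$. If $\mathbb E\,h_T(\phi_o)$ is finite, then*

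$$
\limsup\frac{h(\phi^{(n)})}n\le\mathbb E\Big[h_T(\phi_o)-\frac12\sum_{j\sim o}I_T(\phi_o;\phi_j)\Big].\tag{9}
$$

*Proof.* Replace $G_n$ by the multigraph with Poisson$(\alpha_{Y_iY_j}/n)$ edges per pair and Poisson$(\alpha_{Y_iY_i}/2n)$ loops per vertex. The two can be coupled to differ in $O_P(1)$ edges, which does not affect local limits. Order the half-edges at each vertex randomly. Given the labels, a pairing of half-edges has probability proportional to

$$
\prod_{\text{edges }ij}(\alpha_{Y_iY_j}/n)\Big/\prod_i\deg(i)!\,.
$$

Color vertex $i$ initially by $(Y_i,\lfloor2^Rs_i\rfloor)$. Then, $R\ge1$ times, append to each color the multiset of neighboring colors. Condition on the final colors and on the final color opposite each half-edge.

By induction on the rounds, every pairing consistent with this information produces the same colors. These pairings are also equally likely. Thus half-edges of type $(t,t')$ are matched uniformly to those of type $(t',t)$, independently across unordered color pairs.

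Fix a finite set of colors and an integer $Q$. For $\sigma\in[Q]^n$, let $\hat\mu_t$ be the empirical law of $\sigma_i$ on the $n_t$ vertices of color $t$. Let $\hat\mu_{tt'}$ be that of $(\sigma_i,\sigma_j)$ on the $n_{tt'}$ half-edges of type $(t,t')$. Summing over the chosen colors, define

$$
J_n(\sigma)=\sum_tn_t\,\mathrm{KL}(\hat\mu_t\|\mathrm{unif})+\frac12\sum_{t,t'}n_{tt'}I(\hat\mu_{tt'}).
$$

For fixed $\sigma$, a table of counts $(N_{xy})$ with total $N=n_{tt'}$ has probability

$$
\frac{\prod_xN_{x\cdot}!\prod_yN_{\cdot y}!}{N!\prod_{x,y}N_{xy}!}\quad(t\ne t'),\qquad
\frac{\prod_xN_{x\cdot}!}{(N-1)!!\prod_{x<y}N_{xy}!\prod_xN_{xx}!!}\quad(t=t').
$$

By Stirling's formula, these are at most $n^{O(1)}e^{-NI}$ and $n^{O(1)}e^{-NI/2}$, where $I$ is the mutual information of the table. There are polynomially many tables. Under uniform $\sigma$, each of the polynomially many values of $\hat\mu_t$ has probability at most $e^{-n_t\mathrm{KL}(\hat\mu_t\|\mathrm{unif})}$.

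It follows that $Z_n=Q^{-n}\sum_\sigma e^{J_n(\sigma)}$ has expectation at most $n^{O(1)}$. Along a subsequence, almost surely, $\log Z_n=o(n)$ for all of the countably many choices above.

Quantize $\phi^{(n)}$ into $\sigma$ using $Q$ intervals of equal standard Gaussian mass. The variational formula for relative entropy and data processing give

$$
\mathbb EJ_n(\sigma)\le\mathrm{KL}\big(\phi^{(n)}\|N(0,I_n)\big)+o(n).
$$

Divide by $n$ and take the local limit. Then exhaust the colors and let $R\to\infty$.

On a tree, the colors at the two ends of an edge determine its two branches to increasing depth. This follows inductively, by removing the known opposite branch from each multiset. Martingale convergence therefore turns conditioning on colors into conditioning on the vertex-rooted or edge-rooted tree.

Finally, let $Q\to\infty$ through powers of two. By monotone convergence,

$$
\mathbb E\Big[\mathrm{KL}\big(\mathrm{law}(\phi_o\mid T)\|N(0,1)\big)+\tfrac12\sum_jI_T(\phi_o;\phi_j)\Big]\le\liminf\tfrac1n\mathrm{KL}\big(\phi^{(n)}\|N(0,I_n)\big).
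$$

The second moments cancel, leaving (9). ∎

**Lemma 7.** *Let the graphs be regular, $P$ truncated and $\gamma$ admissible. Suppose that $X=X_n$ has rows of norm at most two, and that the rows in each fixed cell eventually sum to zero. Then $\liminf n^{-1}\operatorname{tr}X^\top M_nX\ge0$.*

*Proof.* By adding a small constant to $\gamma$, we may assume that $M\succeq\delta>0$. In this proof, neighbors and degrees $d_i$ refer only to edges with $P_{ij}>0$. Dropping the other edges preserves (9).

*Step 1: a determinant identity.* Let $C=M^{-1}$, and let $C_{[ij]}$ be its $2\times2$ block on an edge. Taking Schur complements over the branches of the tree gives numbers $r_{j\to i}$ such that

$$
C_{ii}^{-1}=M_{ii}-\sum_jr_{j\to i},\qquad
C_{[ij]}^{-1}=\begin{pmatrix}C_{ii}^{-1}+r_{j\to i}&M_{ij}\\M_{ij}&C_{jj}^{-1}+r_{i\to j}\end{pmatrix}.
$$

For a bounded symmetric kernel $\Sigma$ determined by the tree, mass transport now gives

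$$
\mathbb E\Big[(1-d_o)\frac{\Sigma_{oo}}{C_{oo}}+\frac12\sum_j\operatorname{tr}\big(C_{[oj]}^{-1}\Sigma_{[oj]}\big)\Big]=\mathbb E(M\Sigma)_{oo}.\tag{10}
$$

It follows that

$$
\mathbb E\Big[(1-d_o)\log C_{oo}+\frac12\sum_j\log\det C_{[oj]}\Big]=-\mathbb E(\log M)_{oo}.\tag{11}
$$

Indeed, replace $M$ by $M+z$. By (10), both sides have derivative $-\mathbb E((M+z)^{-1})_{oo}$. Both also equal $-\log z+o(1)$ as $z\to\infty$.

*Step 2: bounded scalar arrays.* Let $x^{(n)}$ be uniformly bounded, with $(G_n,x^{(n)})\to(T,x)$. Put $\tilde x=x-\mathbb E[x\mid T]$. We claim that $\langle\tilde x,M\tilde x\rangle\ge0$.

Let $\xi^{(n)}=f(M_n)\zeta$, where $f(z)=\max(z,\delta)^{-1/2}$ and $\zeta$ is standard Gaussian. Polynomials in $M_n$ are local, so we may apply the law of large numbers after approximating $f$ uniformly by polynomials. This shows that the joint local limit $\xi$ has law $N(0,C)$ given $(T,x)$.

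Set $\phi^{(n)}=\xi^{(n)}+tx^{(n)}$. Translation preserves entropy, so polynomial approximation of $\log f$ gives, for every $t$,

$$
n^{-1}h(\phi^{(n)})\to\tfrac12\log(2\pi e)-\tfrac12\mathbb E(\log M)_{oo}.
$$

Let $\Sigma$ be the conditional covariance of $x$ given $T$. For a vertex or edge $F$,

$$
h_T(\phi_F)=h_T(\xi_F)+\tfrac{t^2}2\operatorname{tr}(C_F^{-1}\Sigma_F)-\mathrm{KL}(\xi_F+t\tilde x_F\,\|\,\xi_F).
$$

By the $\chi^2$ bound, the divergence is at most $\log\mathbb E[\exp(t^2\tilde x_F^\top C_F^{-1}\tilde x'_F)\mid T]$, where $\tilde x'$ is a conditionally independent copy. This is uniformly $O(t^4)$, because $\tilde x$ is bounded and centered.

Insert these expansions in (9). The constant terms cancel by (11), and (10) leaves

$$0\le\tfrac{t^2}2\,\mathbb E(M\Sigma)_{oo}+O(t^4).$$

Letting $t\to0$ proves the claim.

*Step 3: arbitrary dimension.* Suppose that $n^{-1}\operatorname{tr}X^\top M_nX\le-\eta$ along a subsequence. For standard Gaussian $\zeta$, the array $x=X\zeta$ has $\mathbb Ex_i^4\le48$. Some realization therefore satisfies

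$$
\frac1nx^\top M_nx+\frac{\eta}{96n}\sum_ix_i^4\le-\frac\eta2.
$$

The first term is at least $-\|M_n\|(n^{-1}\sum x_i^4)^{1/2}$, so these fourth moments are bounded.

Clip $x$ to $[-H,H]$, which changes it by $O(1/H)$ in root mean square, and take a subsequential local limit. The unclipped array is eventually orthogonal to every simple function. Hence the conditional mean of the limit given $T$ has $L^2$ norm $O(1/H)$. We obtain $\langle\tilde x,M\tilde x\rangle\le-\eta/2+O(1/H)$, which contradicts Step 2 for large $H$. ∎

## B Proofs of Theorem 2 and Corollary 3

### B.1 Seeds make correlations square summable

Let $\mathbb B_R(i)$ be the radius-$R$ ball around $i$, and let $Z$ be the vector of labels in $\mathbb B_R(o)$. Condition on the shape of the tree and fix a finite vertex set $F$. Differentiating in the seed probability gives

$$
-\frac{d}{d\epsilon}H(Z\mid\text{labeled seeds in }F)=\sum_{w\in F}I(Z;Y_w\mid\text{labeled seeds in }F\setminus\{w\}).
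$$

Each summand is at least $I(Z;Y_w\mid\text{labeled seeds in }F)$. Integrate, let $F$ exhaust the tree, and apply martingale convergence and Fatou's lemma. With $I_\epsilon$ denoting mutual information under the conditional law given $\mathcal F_\epsilon$,

$$
\int_0^1\mathbb E\sum_wI_\epsilon(Z;Y_w)\,d\epsilon\le\mathbb E|\mathbb B_R(o)|\log K.
$$

Let $\mathcal E$ be the set on which the integrand is finite for every $R$. Fix $\epsilon\in\mathcal E$ and write $\mathcal F=\mathcal F_\epsilon$.

Take a real tree function $|u|\le1$ that reads labels only within distance $R$ and vanishes at $z$ unless $|\mathbb B_{2R}(z)|\le N$. Put $X=u-\mathbb E[u\mid\mathcal F]$ and $\Sigma_z=\mathbb E[X_oX_z\mid\mathcal F]$.

For $z$ deeper than $2R$, let $w$ be its ancestor $R$ generations up. By the branching property, the labels in $\mathbb B_R(o)$ and $\mathbb B_R(z)$ are independent given $\mathcal F$ and $Y_w$. Pinsker's inequality and data processing give $\Sigma_z^2\le2I_\epsilon(Z;Y_w)$. Each $w$ arises from at most $N$ vertices with $\Sigma_z\ne0$. Hence $\mathbb E\sum_z\Sigma_z^2<\infty$.

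Now suppose that $P$ is truncated, that $\gamma$ is admissible, and that both are $\mathcal F$-measurable. For any polynomial $f$, mass transport gives $\langle X,f(M)^2X\rangle\ge0$. Also,

$$
|\langle X,(M-f(M)^2)X\rangle|\le\operatorname{ess\,sup}\|M-f(M)^2\|\cdot\mathbb E\Big(\sum_z\Sigma_z^2\Big)^{1/2}.
$$

Approximating the square root uniformly by $f$, we conclude that

$$
\langle X,PX\rangle\le\mathbb E[\gamma_o|X_o|^2].\tag{12}
$$

By density and summation over coordinates, (12) holds for every bounded $\ell^2$-valued $u$.

### B.2 Conclusion of Theorem 2

Let $\bar U=\mathbb E[U^\star\mid\mathcal F]$, $X=U^\star-\bar U$ and $\bar m=1-|\bar U|^2$. Then $\mathbb E[m+|X|^2\mid\mathcal F]=\bar m$. For $\mathcal F$-measurable admissible $\gamma$, Lemma 5 and (12) give

$$
\langle U^\star,PU^\star\rangle+\mathsf A(m)\le\langle\bar U,P\bar U\rangle+\mathbb E[\gamma_o\bar m_o].
$$

Conditioning an arbitrary admissible $\gamma$ on $\mathcal F$ preserves both admissibility and $\mathbb E[\gamma_o\bar m_o]$. The infimum of the last term is therefore $\mathsf A(\bar m)$.

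Remove the truncation and apply (4) to get $\mathcal L(\bar U)\le\mathcal L(U^\star)$. By uniqueness, $\mathbb E|\bar U_o|^2=\mathbb E|U^\star_o|^2$, so $X=0$. ∎

### B.3 Transferring a head to the tree

Choose a simple $u$ in the unit ball, within $\eta$ of $U^\star$ in $L^2$. By Theorem 1,

$$n^{-1}\|VV^\top-uu^\top\|_{\rm op}\le2\eta+o_P(1).$$

The score vectors $V\theta$ with $|\theta|\le1$ are exactly the vectors $(VV^\top)^{1/2}y$ with $|y|\le1$. Also, $\|S^{1/2}-\tilde S^{1/2}\|\le\|S-\tilde S\|^{1/2}$ for positive semidefinite matrices. Every $B$-head $g(Wv_i)$ is therefore within $O_B(\sqrt\eta)+o_P(1)$, in root mean square, of some $B$-head $g(W'u_i)$.

Since $u$ takes finitely many values, group averages of $g(W'u_i)$ converge to their tree values uniformly over heads. Replacing $u$ by $U^\star$ costs $O_B(\eta)$.

Thus, up to an arbitrarily small error, each head has the group averages of some $g(W'U_o^\star)$. The same argument holds jointly with any fixed proxy that reads a bounded neighborhood. If $U^\star_o$ is $\mathcal F_\epsilon$-measurable, then $g(W'U_o^\star)$ is one of the tests defining $\mathrm{BP}_{kl}$. This proves Corollary 3 for local schemes.

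### B.4 The robust loss

Fix $\epsilon\in\mathcal E$. Consider $\mathbb E[a_o\ell(U,p)]$ over $\mathcal F_\epsilon$-measurable $a,U,p$, with $a\in[1/C_0,C_0]$ and $\mathbb Ea_o=1$.

This expression is linear and weakly continuous in $a$, which ranges over a weakly compact convex set. Given two pairs $(U,p)$, concatenate the rescaled shared parts and average the variables $f$ in (3). The resulting pair has $\ell$ pointwise at most the corresponding average. These are the hypotheses of Ky Fan's (1953) minimax theorem, so some $a^\star$ satisfies

$$
\inf_{U,p}\mathbb E[a^\star_o\ell(U,p)]=\inf_{U,p}\max_a\mathbb E[a_o\ell(U,p)].
$$

The left side equals $\min\mathcal L$ for the weights $a^\star$. Indeed, $U^\star$ is $\mathcal F_\epsilon$-measurable by Theorem 2, and conditioning a flow on $\mathcal F_\epsilon$ cannot hurt because $\kappa$ is concave.

The maximum over $a$ depends only on the law of $\ell$, and is monotone and Lipschitz in $L^1$. By (6), $\min L_n^{\rm DRO}$ is thus at most the right side plus $o_P(1)$.

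For weights following $a^\star$, we also have $L_n\le L_n^{\rm DRO}+o_P(1)$ uniformly in $V$. So every DRO near-minimizer is a near-minimizer for the scheme $(a^\star,b,q)$. Apply Theorem 2 and B.3, and let $\epsilon\downarrow0$ in $\mathcal E$. ∎

## C A proof of Theorem 4

In this appendix, $o(1)$ refers to $D\to\infty$ after $n\to\infty$.

### C.1 The likelihood recursion

This computation follows Montanari (2015) and Hajek et al. (2018), with seeds added. Take $0\le\epsilon\le1/D$. Let $\Lambda_r$ be the likelihood ratio of root label 1 against 2, given the seeded tree to depth $r$ with the root label hidden.

Under root label 2, the observed child subtrees form a Poisson process of rate $D$. Under root label 1, its intensity is multiplied by $1+c\rho$, where $\rho$ is the child's posterior probability of label 1 under the prior $\pi$. Therefore

$$
\log\Lambda_{r+1}=\sum_j\log(1+c\rho_j)-c\pi D,\qquad
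\mathbb E\rho^k=\epsilon\pi+(1-\epsilon)\pi^k\,\mathbb E_2\frac{\Lambda_r^k}{(1-\pi+\pi\Lambda_r)^{k-1}}.
$$

Set $x_0=0$ and $x_{r+1}=c^2D\,\mathbb E\rho^2$. The Poisson exponential formula gives $\mathbb E_2\Lambda_r^2=e^{x_r}$ and $\mathbb E_2\Lambda_r^3\le e^{(3+c)x_r}$. Consequently, uniformly while $x_r$ is bounded,

$$
x_{r+1}=\lambda e^{x_r}+o(1),\qquad D\,\mathbb E\rho^3=o(1).
$$

Expanding the Poisson characteristic function shows that, under label 2, $\log\Lambda_{r+1}$ is asymptotically $N(-x_{r+1}/2,x_{r+1})$. Both errors of the optimal test $\{\Lambda_{r+1}\ge1\}$ are then $\Phi(-\sqrt{x_{r+1}}/2)+o(1)$.

**Below the threshold:** Choose $\mu'>\mu$ arbitrarily close to $\mu$, with $\lambda e^{\mu'}<\mu'$. For large $D$, induction gives $x_r\le\mu'$ for all $r$. Take $\epsilon=1/D$ and let $r\to\infty$. The root is a seed with probability $\epsilon$, so

$$\mathrm{BP}_{12}\le\Phi(\sqrt{\mu'}/2)+o(1).$$

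Corollary 3 now proves part 2, which is trivial above the threshold. Cauchy–Schwarz also gives

$$
\mathbb E_1f\le\epsilon+(e^{\mu'}\mathbb E_2f)^{1/2}\quad\text{for all }\mathcal F_\epsilon\text{-measurable }f\in[0,1].\tag{13}
$$

With $\epsilon=0$ and a sufficiently large fixed $r$, the test $\{\Lambda_r\ge1\}$ has accuracy at least $A(\lambda)-\eta/2$ for large $D$. We use it as the proxy. Both of its classes have mass bounded away from zero.

**Above the threshold:** The iterates of $x\mapsto\lambda e^x$ diverge. A seedless test of fixed depth therefore has both errors below any prescribed constant, for large $D$.

Suppose that a test has both errors at most $\delta\in[\pi,1/2]$, and count the children whose subtrees it flags. Under the two root labels, the count is Poisson with means $m_1>m_2$, where $m_1-m_2\ge c\pi D/2$ and $m_1\le(2+c)D\delta$. The Bhattacharyya bound gives a new test with errors at most

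$$
e^{-(\sqrt{m_1}-\sqrt{m_2})^2/2}\le e^{-c_1/\delta},\qquad c_1=\frac{\lambda}{32(2+c)}.
$$

For small $\delta$ this is at most $\delta/2$. Iterating until $\delta=\pi$, and then once more, yields a proxy with both errors at most $e^{-c_1/\pi}$.

### C.2 CL separates two well-connected classes

Give two classes $\mathcal C_1,\mathcal C_2$ mass $1/2$ each, as the proxy scheme does, and let $h_1,h_2$ be their mean embeddings. Let $\Theta$ be a fixed stochastic matrix with $\Theta_{12}+\Theta_{21}<1$. Suppose that, uniformly in $V$,

$$
\frac1n\sum_{i,j}a_iq_{ij}v_i\cdot v_j=\frac12\sum_{s,t}\Theta_{st}h_s\cdot h_t+o(1).\tag{14}
$$

For $h_1,h_2$ in the unit ball, define

$$
F(h)=-\frac\beta2\sum_{s,t}\Theta_{st}h_s\cdot h_t+\frac12\sum_s\log\Big(\frac12\sum_te^{\beta h_s\cdot h_t}\Big).
$$

Let $S=VV^\top$, and let $\bar S$ be its average over pairs of classes. Inequality (4), applied on the reweighted probability space, gives

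$$L_n(V)\ge F(h)+c_0\|S-\bar S\|_{L^2}^2-o(1),$$

with $c_0$ depending only on $\beta$. Conversely, padding any $h_1,h_2$ to unit length with independent random directions shows that $\min L_n\le\min F+o(1)$. Near-minimizers thus have $F(h)=\min F+o(1)$ and $\|S-\bar S\|_{L^2}=o(1)$.

Taking $h_1=-h_2$ small shows that $\min F<0$, whereas $F=0$ when $h_1=h_2$. Since $F$ is Lipschitz, $|h_1-h_2|$ is bounded below.

Averaging $S-\bar S$ over columns shows that $v_i\cdot(h_1-h_2)$ is within $o(1)$, in mean square on each class, of one of two values that are $|h_1-h_2|^2$ apart. A ramp function of this score is a $B_0$-head with error $o(1)$ on each class, where $B_0$ depends only on $\beta$ and $\Theta$.

### C.3 Conclusion of Theorem 4

Let $e_{ij}$ be the edge indicators. Bernstein's inequality, a union bound over sign vectors and Grothendieck's inequality give the following estimate, as in Guédon and Vershynin (2016). With probability tending to one, for all vectors $|y_j|\le1$,

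$$
\frac1n\sum_i\Big|\sum_j(e_{ij}-\alpha_{Y_iY_j}/n)y_j\Big|=O(\sqrt D).\tag{15}
$$

For any set $\mathcal C$ of mass bounded below, apply (15) to $v_j\mathbf 1_{\mathcal C}(j)$ and to $\mathbf 1_{\mathcal C}(j)$. The mean of $v_j$ over the neighbors of $i$ in $\mathcal C$ then differs from the $\alpha_{Y_iY_j}$-weighted mean over $\mathcal C$ by $O(D^{-1/2})$, on average over $i$.

*Part 1.* Take $\mathcal C=[n]$ and let the classes be the true groups. Then (14) holds with $\Theta_{12}=1/(2+c)$ and $\Theta_{21}=1/2$, so C.2 applies.

*Part 3, below the threshold.* Apply the estimate to each proxy class. Minority anchors contribute only $O(\pi)$, so (14) holds with $\Theta=I$. By C.2, some head disagrees with the proxy on an $o(1)$ fraction of the majority.

Transfer this head to the tree by B.3. By Theorem 2, its disagreement with the proxy is $\mathcal F_{1/D}$-measurable. Inequality (13) shows that the disagreement is also $o(1)$ on the minority. The head therefore has the accuracy of the proxy up to $o(1)$.

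*Part 3, above the threshold.* The misclassified vertices and the edges incident to them number $O(nDe^{-c_1/(2\pi)})=o(\pi n)$, by Cauchy–Schwarz and the second moment of the degree. Treat $\mathcal C_2$ using (15). For $\mathcal C_1$, discard these vertices and apply the same estimate to the graph induced on the minority, whose mean degree $(1+c)\pi D$ tends to infinity.

Again (14) holds with $\Theta=I$. Each proxy class differs from its true group by a vanishing fraction of that group, so the head of C.2 has balanced accuracy $1-o(1)$. ∎
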